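# An axiomatization of Markov blankets in directed graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov blanket of a variable $v$ in a set $C$ is the smallest subset of $C$ given which $v$ is independent of the rest of $C$. We determine which families of such blankets, on a finite set of observed variables, come from d-separation in an acyclic directed graph with hidden variables. They are the families that satisfy seven explicit axioms. The axioms presuppose neither a directed graph nor an ordering of the variables, and any violation is visible on the blankets in at most eleven sets. Hence one graph explains all the blankets as soon as the blankets in any eleven sets are explained by some graph. This is a directed counterpart of the theorem of Pearl and Paz on undirected graphs, and we prove it with and without evidence variables. Blankets cannot be replaced by independence statements: no finite set of rules on such statements, even disjunctive ones, is complete for d-separation. We also characterize the blankets of graphs without hidden variables. In that case one axiom ranges over all sets, and we prove that no bound on the number of sets is possible.

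## 1 Introduction

Let $V$ be a finite set of observed variables in a graphical model. For $C\subseteq V$ and $v\in C$, the *Markov blanket of $v$ in $C$* of Cohen and Parmentier (2019) is the smallest set $\mathrm{mb}_C(v)\subseteq C\setminus\{v\}$ that (d-)separates $v$ from the other variables of $C$. They show how to compute it from the graph. In applications the graph is often unknown, and the blankets are what feature selection returns. This raises the converse question: *which families of blankets come from a graph?*

For undirected graphs, the answer is the theorem of Pearl and Paz (1987), which characterizes separation by five rules. For directed graphs, Pearl (1988) gave a list of necessary rules, and expected that no finite list would be sufficient. The characterizations known to us either search for the graph, or are relative to an ordering of the variables that has to be found.

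In this paper, *we characterize the Markov blankets of directed graphical models with hidden variables by seven axioms* (Theorem 1). A violation of an axiom involves the blankets in at most eleven sets $C$, whatever the size of $V$. Being explained by such a model is therefore a local property of the family of blankets (Corollary 2).

The use of blankets is essential. *No finite set of rules on independence statements implies all the rules that hold for d-separation* (Theorem 11), even if the rules may have disjunctive conclusions and single-vertex variables, as Pearl's do. His expectation is thus correct for independence statements, and fails for Markov blankets in a set once hidden variables are allowed. The two results are compatible because one blanket records many statements at once. In particular, two blankets suffice to say that a separator is minimal.

**Example 1.** *Causality and faithfulness.* Constraint-based causal discovery assumes that the independences of the observed distribution are exactly the d-separations of an unknown graph, which may contain hidden causes. For $C\subseteq V$, join two variables of $C$ when they are dependent given the rest of $C$. This gives the Markov network of the marginal on $C$. Corollary 2 shows that, if the assumption fails for every graph, then eleven of these networks already contradict it. Theorem 1 lists the forms that the contradiction can take.

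**Example 2.** *Reasoning on an unknown graph.* Suppose that some d-separations and d-connections of a graph are known, and that we want to deduce others. Theorem 1 provides a complete set of principles: a conclusion that holds in every acyclic directed graph follows from the axioms and the semi-graphoid rules.

Section 2 gives the notation and reviews the literature. Section 3 states and proves the characterization. Section 4 proves the two impossibility results.

## 2 Preliminaries on probabilistic graphical models

### 2.1 Graphs

We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. For undirected graphs, $uv\in H$ means that $uv$ is an edge of $H$, and $H\subseteq H'$ that $H$ is a subgraph of $H'$. A path or a cycle is *induced* if it has no chord. A vertex belongs to an inclusion-minimal $a$-$b$ separator if and only if it is an interior vertex of an induced $a$-$b$ path.

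A vertex is *simplicial* if its neighbors form a clique. A graph is *chordal* if it has no induced cycle of length four or more. A chordal graph is complete or has two non-adjacent simplicial vertices (Dirac, 1961).

In an acyclic directed graph, $\mathrm{pa}(X)$ is the set of parents of vertices of $X$, and $\mathrm{asc}(X)$ is the set of ascendants of $X$, *including $X$ itself*. The *family* of $x$ is $\mathrm{pa}(x)+x$. The *moral graph* of $\mathrm{asc}(X)$ is the undirected graph on $\mathrm{asc}(X)$ obtained by making a clique of the family of each of its vertices.

### 2.2 Directed graphical models

Let $A$, $B$ and $K$ be disjoint sets of vertices of an acyclic directed graph. The set $K$ *d-separates* $A$ and $B$, written $A\perp B\mid K$, if and only if it separates them in the moral graph of $\mathrm{asc}(A\cup B\cup K)$ (Lauritzen et al., 1990). This relation has the following properties (Pearl, 1988, Section 3.3).

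- *Semi-graphoid rules.* It is symmetric, and it holds if $B=\emptyset$. Moreover, $A\perp B\cup D\mid K$ if and only if $A\perp B\mid K$ and $A\perp D\mid K\cup B$.
- *Intersection.* If $A\perp B\mid K\cup D$ and $A\perp D\mid K\cup B$, then $A\perp B\cup D\mid K$.
- *Composition.* If $A\perp B\mid K$ and $A\perp D\mid K$, then $A\perp B\cup D\mid K$.
- *Weak transitivity.* If $A\perp B\mid K$ and $A\perp B\mid K+w$ for a vertex $w$, then $A\perp w\mid K$ or $B\perp w\mid K$.

A relation that satisfies the semi-graphoid rules is determined by its statements $a\perp b\mid K$ on single vertices $a$ and $b$. This applies to d-separation, and to conditional independence under any distribution.

### 2.3 Markov blankets

**Definition 1.** A *system of blankets* on a finite set $V$ consists of an undirected graph $H_C$ on $C$ for each $C\subseteq V$. For $v\in C$, we denote by $\mathrm{mb}_C(v)$ the set of neighbors of $v$ in $H_C$. We write $a\perp b\mid K$ when $ab\notin H_{K+a+b}$.

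Let $G$ be an acyclic directed graph whose vertex set contains $V$, and let $E$ be a set of vertices of $G$ disjoint from $V$. The pair $(G,E)$ *realizes* the system if
$$a\perp b\mid K\iff K\cup E\text{ d-separates $a$ and $b$ in }G.$$
The vertices of $E$ form the *evidence*, and the vertices outside $V\cup E$ are *hidden*.

By the characterization of Cohen and Parmentier (2019), this says that $\mathrm{mb}_C(v)$ is the Markov blanket of $v$ in $C$ given $E$ in the graph $G$.

### 2.4 Literature review

Geiger (1987) showed that d-separation has no finite complete set of Horn rules. Li (2008) observed that no set of rules characterizes the d-separation relations of graphs *without* hidden variables, because this class is not closed under marginalization. His argument does not apply when hidden variables are allowed, and does not decide whether the valid rules follow from finitely many of them. To our knowledge, that question has remained open for disjunctive rules. Studený (1992) proved that probabilistic conditional independence has no finite characterization.

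Verma and Pearl (1992) give an algorithm that searches for a graph explaining a list of independences. Richardson and Spirtes (2002) represent models with hidden and evidence variables by ancestral graphs. Zhang (2008) shows how to recover the equivalence class of such a graph when it is known to exist. The closest work is that of Sadeghi (2017), who studies faithfulness through the rules of Section 2.2 and two stability conditions relative to an ordering of the variables. The existence of the ordering is part of his condition. Meek and Sadeghi (2026) also use stability relative to an ordering. Here the ordering is constructed from the blankets.

We use several known ideas. Axioms (A1)–(A3) below are a form of the gaussoid axioms of Lněnička and Matúš (2007), which hold for every regular Gaussian distribution. Minimal separators consist of ascendants (Tian et al., 1998), and a variable that creates a dependence is not an ascendant. These two facts are the basis of the inference rules of Claassen and Heskes (2011). Lemma 4 adapts the argument of Pearl and Paz. Lemma 9 is related to the equivalence of the pairwise and global Markov properties (Sadeghi and Lauritzen, 2014) and to Sadeghi (2017).

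## 3 Axioms for Markov blankets

The axioms use the following notions, all defined from the blankets alone.

**Definition 2.** Consider a system of blankets on $V$.

- A set $K\subseteq V-a-b$ is a *minimal separator* of $a$ and $b$ if $\mathrm{mb}_{K+a+b}(a)=\mathrm{mb}_{K+a+b}(b)=K$. A vertex is *between* $a$ and $b$ if it belongs to such a set.
- Two vertices $a$ and $b$ are *separable* if $a\perp b\mid K$ for some $K$.
- A set $X$ is *complete* if $H_X$ is a complete graph.
- For $u,v\in X$, a vertex $w$ *opens* $(u,v,X)$ if $w\notin X$, $uv\notin H_X$ and $uv\in H_{X+w}$. We then also say that $w$ *opens* $X$.
- We write $w\preceq x$ if $x$ opens every triple that $w$ opens.

The relation $\preceq$ is reflexive and transitive. It plays the role of ascendance: when observing $w$ activates a v-structure, so does observing a descendant of $w$.

The first three axioms hold for all $C\subseteq V$ and all distinct $u,v,w\in C$.

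**(A1)** If $w\notin\mathrm{mb}_C(u)$, then $\mathrm{mb}_{C-w}(u)=\mathrm{mb}_C(u)$.

**(A2)** If $v\notin\mathrm{mb}_{C-w}(u)$ and $w\notin\mathrm{mb}_{C-v}(u)$, then $v\notin\mathrm{mb}_C(u)$.

**(A3)** If $u,v\in\mathrm{mb}_C(w)$, then $v\in\mathrm{mb}_C(u)\cup\mathrm{mb}_{C-w}(u)$.

Under (A1) and (A3), $K$ is a minimal separator if and only if $a\perp b\mid K$ holds and $a\perp b\mid K-k$ fails for every $k\in K$. In particular, separable vertices have a minimal separator.

The next three axioms express acyclicity.

**(A4)** If $w$ is between $a$ and $b$, then $w\preceq a$ or $w\preceq b$.

**(A5)** Let $K$ be a minimal separator of $w$ and $b$, with $w\not\preceq b$. If $w$ is between two vertices, then one of them, say $x$, satisfies $w\preceq x$, $x\notin K$ and $x\in\mathrm{mb}_{K+w+x}(w)$.

**(A6)** If $a$ and $b$ are both between $c$ and $d$, and $c$ and $d$ are both between $a$ and $b$, then $a$ opens no triple.

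We denote by **(A6′)** the stronger axiom that the hypothesis of (A6) never holds. The seventh axiom restricts hidden confounding.

**(A7)** Let $K$ be a minimal separator of $a_1$ and $a_2$. Suppose that $K$ is the disjoint union of $Z$, $Y_1$ and $Y_2$, where $Y_1$ and $Y_2$ may be empty, and that $Z$, $Z+a_1$ and $Z+a_2$ are complete. Then there are no $c_1,c_2\in Z$ such that, for both $i=1$ and $i=2$,
$$\mathrm{mb}_{Z\cup Y_i}(c_i)=Z-c_i\quad\text{and}\quad c_i\text{ opens a superset of }Y_i+a_i.$$

When hidden variables are forbidden, it is replaced by the following one.

**(A8)** If $a$ and $b$ are not separable, then $a\preceq b$ or $b\preceq a$.

**Theorem 1.** *Consider a system of blankets on a finite set $V$.*

1. *It is realized by some pair $(G,E)$ if and only if it satisfies (A1)–(A7).*
2. *It is realized by some pair $(G,\emptyset)$ if and only if it satisfies (A1)–(A5), (A6′) and (A7).*
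3. *It is realized by a graph with vertex set $V$ if and only if it satisfies (A1)–(A5), (A6′) and (A8).*

**Corollary 2.** *Suppose that, for any eleven subsets of $V$, some pair $(G,E)$ yields the prescribed graphs $H_C$ on these subsets. Then a single pair realizes the whole system. The same holds if $E=\emptyset$ is required throughout.*

**Remark 1.** Undirected graphical models are the case where no vertex opens anything. Under (A1) and (A3), Lemma 4 below then shows that $\perp$ is separation in $H_V$. This is essentially the theorem of Pearl and Paz.

**Remark 2.** Axiom (A7) does not follow from the others. Consider the system on six vertices whose only statements, up to symmetry, are
$$a_1\perp a_2\mid\{c_1,c_2\},\qquad a_1\perp w_1\mid\{c_2\},\qquad a_2\perp w_2\mid\{c_1\}.$$
No instance of (A1)–(A3) involves two of them, so these axioms hold. We have $c_2\preceq a_1$ and $c_1\preceq a_2$, which gives (A4). The hypotheses of (A5) and (A6) never hold. Axiom (A7) fails with $Z=\{c_1,c_2\}$.

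We first prove that the axioms are necessary. For sufficiency, we break the ties of $\preceq$ to obtain a partial order, and use it to orient the pairs that are not separable.

### 3.1 Necessity of the axioms

In this subsection, the system is realized by $(G,E)$. Axiom (A1) follows from intersection and the semi-graphoid rules, and is also proved by Cohen and Parmentier (2019). Axiom (A2) follows from composition and the semi-graphoid rules. Axiom (A3) follows from weak transitivity and (A2).

For $C\subseteq V$, let $G_C$ be the subgraph of $G$ induced by $\mathrm{asc}(C\cup E)$, with the arcs whose tail is in $C\cup E$ removed. Its *components* are taken regardless of the orientation. For a component $P$, let $\overline P=P\cup\mathrm{pa}(P)$, with parents taken in $G$.

**Lemma 3.**

1. *A vertex of $\mathrm{asc}(X\cup E)$ opens no superset of $X$. If $w,x\in V$ and $w\in\mathrm{asc}(x)$, then $w\preceq x$.*
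2. *Every minimal separator of $a$ and $b$ is contained in $\mathrm{asc}(E+a+b)$.*
3. *Two vertices of $C$ are adjacent in $H_C$ if and only if they both belong to $\overline P$ for some component $P$ of $G_C$.*

*Proof.* 1. Adding an ascendant to the conditioning set leaves the moral graph unchanged, and therefore preserves separation. This gives the first claim.

Let $w$ open $(u,v,X)$, and let $x\neq w$ be a descendant of $w$. The moral graph of $\mathrm{asc}(X\cup E+w)$ has a $u$-$v$ path whose interior avoids $X\cup E$. By the first claim and acyclicity, $x$ is not a vertex of this graph. The path therefore avoids $x$. It also lies in the moral graph of $\mathrm{asc}(X\cup E+x)$, so $x$ opens $(u,v,X)$.

2. Let $K$ be a minimal separator that is not contained in $\mathrm{asc}(E+a+b)$. Choose $k\in K$ outside this set and with no other descendant in $K$. The moral graph used to test $a\perp b\mid K-k$ does not contain $k$, and is a subgraph of the one used to test $a\perp b\mid K$. Hence $a\perp b\mid K-k$, a contradiction.

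3. We have $uv\in H_C$ if and only if the moral graph of $\mathrm{asc}(C\cup E)$ has a $u$-$v$ path whose interior avoids $C\cup E$. Equivalently, there is a sequence of families, the first containing $u$ and the last containing $v$, in which consecutive families share a vertex outside $C\cup E$. If the families of $x$ and $x'$ share such a vertex, then $x$ and $x'$ are in the same component of $G_C$. Conversely, the families of the two ends of an arc of $G_C$ share its tail, which is outside $C\cup E$. ∎

*Proof of (A4), (A5), (A6), (A6′) and (A8).* A vertex of $\mathrm{asc}(E)$ opens nothing, so it is $\preceq$ every vertex. Hence (A4) follows from Lemma 3.

In (A5), $w\not\preceq b$ gives $w\notin\mathrm{asc}(E+b)$. As $K\subseteq\mathrm{asc}(E+w+b)$ and $G$ is acyclic, $w$ has no descendant in $K\cup E$. If $w$ is between two vertices, it is an ascendant of one of them, say $x$. Then $w\preceq x$, and a directed path from $w$ to $x$ avoids $K\cup E$. This gives (A5).

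In (A6), each of the four vertices is an ascendant of $E$ or of another of the four. By acyclicity, all four are ascendants of $E$. This gives (A6), and (A6′) when $E=\emptyset$.

If $G$ has vertex set $V$, two non-adjacent vertices are d-separated by the parents of one of them. Vertices that are not separable are thus adjacent, which gives (A8). ∎

*Proof of (A7).* Suppose that $c_1$ and $c_2$ exist. By Lemma 3, $c_i$ has no descendant in $Y_i\cup E+a_i$, and is therefore an ascendant of $a_{3-i}$. It follows that neither $a_1$ nor $a_2$ is an ascendant of the other or of $E$. As $K\subseteq\mathrm{asc}(E+a_1+a_2)$, neither is an ascendant of $K$.

Let $e_i\in Z$ be a descendant of $c_i$, possibly $c_i$ itself, with no other descendant in $Z$. Then $e_i$ has no child in $\mathrm{asc}(Z\cup Y_i\cup E+a_i)$. So in each of $G_Z$, $G_{Z\cup Y_i}$ and $G_{Z+a_i}$, the only component $P$ with $e_i\in\overline P$ is the component of $e_i$.

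Let $P_i$ be the component of $e_i$ in $G_{Z\cup Y_i}$. The vertices $c_i$ and $e_i$ are equal or adjacent in $H_{Z\cup Y_i}$, so $c_i\in\overline{P_i}$. Since $c_i$ has no neighbor in $Y_i$, we obtain
$$\overline{P_i}\cap Y_i=\emptyset.\tag{1}$$
Each vertex of $P_i$ has a directed path inside $P_i$ to $Z\cup Y_i\cup E$, and this path ends in $Z\cup E$ by (1). So $P_i$ is a connected subset of $G_Z$. An arc of $G_Z$ that is absent from $G_{Z\cup Y_i}$ has its tail in $Y_i$, and does not meet $P_i$ by (1). Hence $P_i$ is a component of $G_Z$. As $Z$ is complete, $e_1$ and $e_2$ are equal or adjacent in $H_Z$, and therefore $P_1=P_2$. Call this component $P$. It avoids $Y_1\cup Y_2+a_1+a_2$, and is thus connected in $G_{K+a_1+a_2}$.

As $Z+a_i$ is complete and $a_i$ has no child in $\mathrm{asc}(Z\cup E+a_i)$, the vertices $e_i$ and $a_i$ are in the same component of $G_{Z+a_i}$. Some arc of this graph therefore has exactly one end $p$ in $P$. Its other end $x$ is outside $\mathrm{asc}(Z\cup E)$, since $P$ is a component of $G_Z$. So the arc is $p\to x$, and it extends to a directed path from $p$ to $a_i$ that avoids $Z\cup E+a_{3-i}$.

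Suppose that this path meets $Y_1\cup Y_2$, for the first time at $y\in Y_j$. Its part from $p$ to $y$ lies in $G_{Z\cup Y_j}$, so $y\in P_j$, contrary to (1). The path therefore lies in $G_{K+a_1+a_2}$. Thus $a_1$ and $a_2$ are in the same component of that graph, which contradicts $a_1\perp a_2\mid K$. ∎

### 3.2 Preliminary lemmas on systems of blankets

From now on, the system is not assumed to be realizable. In this subsection it satisfies (A1)–(A3). Let
$$\downarrow X=\{w\in V: w\preceq x\text{ for some }x\in X\}.$$
A vertex of $X$ opens no superset of $X$. By definition of $\preceq$, neither does a vertex of $\downarrow X$.

**Lemma 4.** *Let $X=K+a+b\subseteq W$. If $K$ separates $a$ and $b$ in $H_W$, then $a\perp b\mid K$. The converse holds if no vertex of $W$ opens a superset of $X$, and in particular if $W\subseteq\,\downarrow X$.*

*Proof.* We use induction on $|W\setminus X|$. The case $W=X$ is the definition of $\perp$. Otherwise, take $w\in W\setminus X$. Let $H'$ be obtained from $H_W$ by making a clique of the neighbors of $w$ and deleting $w$. Then $K$ separates $a$ and $b$ in $H_W$ if and only if it does so in $H'$.

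By (A1), $H_{W-w}\subseteq H'$, which gives the first claim. If $w$ does not open $W-w$, every edge of $H_W$ that avoids $w$ is in $H_{W-w}$. With (A3) this gives $H_{W-w}=H'$, and the converse follows. ∎

**Corollary 5.** *Let $\{a,b\}\subseteq W\subseteq\,\downarrow\{a,b\}$. The minimal separators of $a$ and $b$ contained in $W$ are the inclusion-minimal $a$-$b$ separators of $H_W$. Their union is the set of interior vertices of the induced $a$-$b$ paths of $H_W$.*

*Proof.* By Lemma 4, a subset of $W-a-b$ separates $a$ and $b$ in the system if and only if it does so in $H_W$. ∎

A set is *convex* if it contains every vertex that is between two of its elements.

**Lemma 6.** *Let $W$ be convex and $a,b\in W$. If $a\perp b\mid K$, then $a\perp b\mid K\cap W$. In particular, $H_W\subseteq H_{W'}$ for every $W'\supseteq W$.*

*Proof.* We use induction on $|K|$, and may assume $K\not\subseteq W$. Then $K$ is not a minimal separator. Up to exchanging $a$ and $b$, some $k\in K$ is not in $\mathrm{mb}_{K+a+b}(a)$. By (A1), $a\perp b\mid K-k$ and $a\perp k\mid K-k$.

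If $k\notin W$, apply the induction hypothesis to the first statement. If $k\in W$, apply it to both statements, and conclude with (A2). ∎

**Lemma 7.** *If $c\not\preceq a$, then $c$ opens a superset of $\downarrow\{a\}$.*

*Proof.* Let $(u,v,X)$ be opened by $c$ and not by $a$. Put $L=X-u-v$ and $W=\,\downarrow(X+a)$. Then $c\notin W$.

We claim that $L$ separates $u$ and $v$ in $H_W$. If $a\in X$, this is Lemma 4. Otherwise $uv$ is in neither $H_X$ nor $H_{X+a}$. By (A3), we may assume $ua\notin H_{X+a}$. Lemma 4 then shows that, in $H_W$, the set $L+a$ separates $u$ from $v$ and the set $L+v$ separates $u$ from $a$. Hence $L$ separates $u$ from $\{v,a\}$, which proves the claim.

If $c$ did not open $W$, then $L+c$ would separate $u$ and $v$ in $H_{W+c}$. Lemma 4 would give $u\perp v\mid L+c$, contrary to the choice of $(u,v,X)$. ∎

### 3.3 Ordering the variables

We now assume the axioms of one of the three parts of Theorem 1. In part 1, let $R$ be the set of vertices that open nothing. In parts 2 and 3, let $R=\emptyset$. The vertices of $R$ will be the observed ascendants of the evidence.

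Given a partial order $\le$ on $V\setminus R$, put
$$\mathrm{an}(X)=R\cup\{w\in V\setminus R: w\le x\text{ for some }x\in X\setminus R\}.$$
A set $W$ is *closed* if $\mathrm{an}(W)=W$. The order is *admissible* if

- $w\le x$ implies $w\preceq x$, and
- every vertex between $a$ and $b$ belongs to $\mathrm{an}(\{a,b\})$.

For an admissible order, closed sets are convex, and $\mathrm{an}(X)\subseteq\,\downarrow X$ for every non-empty $X$.

**Lemma 8.** *There is an admissible order in which any two vertices of $V\setminus R$ that are comparable for $\preceq$ are comparable.*

*Proof.* Let $Q\subseteq V\setminus R$ be an equivalence class of $\preceq$, and let $T=\{t\in V:q\not\preceq t\}$, where $q$ is any element of $Q$. The sets $T$ and $T\cup Q$ are downward closed for $\preceq$, and hence convex by (A4). The main step is the following claim.

*If $\emptyset\ne S\subseteq Q$ and $T\cup S$ is convex, then some $z\in S$ is between no two vertices of $T\cup S$.*

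For $a\in S$ and $b\in T\cup S$, let $W_b=(T\cup S)\,\cap\downarrow\{a,b\}$. This set contains $S$ and does not depend on $a$. By convexity and (A4), it contains every minimal separator of $a$ and $b$.

Given a minimal separator $K$ of $a\in S$ and $b\in T$, define its *side* as the set of vertices of $S$ in the component of $a$ in $H_{W_b}-K$. By Corollary 5, $K$ is a minimal separator of $b$ and any vertex of the side. Let $A$ be an inclusion-minimal side, or $A=S$ if there is no side. The set $A$ has two properties.

(a) *If $w\in A$ is between $x,y\in T\cup S$, then $x\in A$ or $y\in A$.* If there is no side, this follows from the convexity of $T$. Otherwise, let $K$ and $b$ define $A$. Then $K$ is a minimal separator of $w$ and $b$, and $w\not\preceq b$. By (A5), one of $x$ and $y$ lies in $S\setminus K$ and is not separated from $w$ by $K$. By Lemma 4, it is in the component of $w$ in $H_{W_b}-K$, and hence in $A$.

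(b) *No $w\in A$ is between a vertex of $S$ and a vertex of $T$.* Otherwise, $w$ belongs to a minimal separator of some $x\in S$ and $y\in T$, with side $A'$. Then $w$ is between $y$ and each vertex of $A'$. Property (a) gives $A'\subseteq A-w$, contrary to the minimality of $A$.

Now let $W=(T\cup S)\,\cap\downarrow S$, and let $F$ be the subgraph of $H_W$ induced by $S$. The graph $F$ is chordal. Indeed, if $a,c,b,d$ were consecutive vertices of an induced cycle of length at least four, they would satisfy the hypothesis of (A6) by Corollary 5. This contradicts (A6′) in parts 2 and 3. In part 1 it contradicts (A6), because $a\notin R$.

Let $A_1$ be a component of the subgraph of $F$ induced by $A$, and let $N\subseteq S\setminus A$ be its set of neighbors in $F$. Two non-adjacent vertices of $N$ would be joined by an induced path through $A_1$, contrary to (a). So $N$ is a clique. Dirac's theorem, applied to the subgraph induced by $A_1\cup N$, gives a vertex $z\in A_1$ that is simplicial in $F$.

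The vertex $z$ is not between two vertices of $T$, as $T$ is convex. By (b), it is not between a vertex of $S$ and a vertex of $T$. Suppose that it is between $x,y\in S$. Then it is interior to an induced $x$-$y$ path of $H_W$. As $z$ is simplicial in $F$, this path contains a vertex $t\in T$. By Corollary 5, $z$ is between $t$ and one of $x$ and $y$, contrary to (b). This proves the claim.

Starting from $S=Q$, we repeatedly remove a vertex given by the claim, and place it last among the remaining ones. This yields a total order of $Q$ such that $T\cup S$ is convex for every initial segment $S$. Do this for each class outside $R$, and order distinct classes by $\preceq$.

It remains to check the second condition of admissibility. Let $w\in Q$ be between $a$ and $b$. If $a$ or $b$ is in a class strictly above $Q$, we are done. Otherwise $a,b\in T\cup Q$. Let $S$ be the smallest initial segment of $Q$ that contains $\{a,b\}\cap Q$. The convexity of $T\cup S$ gives $w\in S$, so $w\le a$ or $w\le b$. ∎

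### 3.4 From the order to a graph

An admissible order defines a mixed graph $\Gamma$ on $V$. Two vertices $u$ and $v$ are adjacent if they are not separable, and the edge has an arrowhead at $v$ if $v\notin\mathrm{an}(\{u\})$. The edges are thus of three kinds:

- undirected edges, inside $R$;
- arcs $u\to v$, when $u<v$, or when $u\in R$ and $v\notin R$;
- bidirected edges, between incomparable vertices of $V\setminus R$.

A *collider path* is a path of $\Gamma$ in which both edges at each interior vertex have an arrowhead at that vertex. Let $L_W$ be the undirected graph on $W$ that joins the ends of the collider paths contained in $W$. A walk with the same property and with distinct ends can be shortened to a collider path. Hence
$$\text{if every edge from $z$ to $W$ has an arrowhead at $z\in W$, then $z$ is simplicial in $L_W$.}\tag{2}$$
A pair $\{a,b\}$ is *defective* if it is separable and $ab\in L_{\mathrm{an}(\{a,b\})}$.

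**Lemma 9.** *For any admissible order, if a closed set $W$ contains no defective pair, then $H_W=L_W$.*

*Proof.* Call *maximal* the maximal elements of $W\setminus R$. We prove that $uv\in H_W$ if and only if $uv\in L_W$. The induction is on $|W|$, and then on the number of non-maximal vertices among $u$ and $v$.

Suppose first that every maximal element is $u$ or $v$. Then $W=\mathrm{an}(\{u,v\})$ contains every minimal separator of $u$ and $v$. By Corollary 5, $uv\in H_W$ if and only if $u$ and $v$ are not separable. As the pair is not defective, this is equivalent to $uv\in L_W$.

Otherwise, let $z\notin\{u,v\}$ be maximal. For $x\in\{u,v\}$, let $W^x=W-x$ if $x$ is maximal, and $W^x=W$ if not. The sets $W-z$, $W^u$ and $W^v$ are closed. We claim that
$$uv\in H_W\iff uv\in H_{W-z}\ \text{ or }\ \big(uz\in H_{W^v}\text{ and }vz\in H_{W^u}\big).\tag{3}$$
By Lemma 6, the three graphs on the right are subgraphs of $H_W$. Together with (A3), this gives the implication from right to left. Conversely, let $uv$ be in $H_W$ and not in $H_{W-z}$. Then (A1) gives $uz,vz\in H_W$, and (A2) gives $uz\in H_{W-v}$ and $vz\in H_{W-u}$. This proves (3).

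Equivalence (3) also holds with $L$ in place of $H$. A collider path from $u$ to $v$ either avoids $z$, or splits at $z$ into one that avoids $v$ and one that avoids $u$. The converse follows from (2).

Each statement on the right of (3) concerns a smaller closed set, or a pair with fewer non-maximal vertices. The induction hypothesis concludes the proof. ∎

**Lemma 10.** *The order of Lemma 8 has no defective pair.*

*Proof.* Suppose otherwise, and choose a defective pair $\{a_1,a_2\}$ for which $W=\mathrm{an}(\{a_1,a_2\})$ is inclusion-minimal. Lemma 9 applies to every proper closed subset of $W$.

Take a collider path from $a_1$ to $a_2$ in $W$. It has an interior vertex, as $a_1$ and $a_2$ are separable. Let $v_i$ be the neighbor of $a_i$ on it. We have $v_i\notin\mathrm{an}(\{a_i\})$, and therefore $v_i<a_{3-i}$. It follows that $a_1$ and $a_2$ are outside $R$ and incomparable. They are the two maximal elements of $W\setminus R$. The edge $a_iv_i$ is thus bidirected, and by Lemma 8, $a_i$ and $v_i$ are incomparable for $\preceq$. In part 3, this contradicts (A8). In parts 1 and 2, we construct a violation of (A7).

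The set $U=W-a_1-a_2$ is closed. Let $D$ be the set of vertices joined to $v_1$ by a path of bidirected edges inside $U$. It contains $v_1$ and $v_2$. Let $Z\subseteq U$ consist of $D$ and the tails of the arcs that enter $D$.

Let $X$ be one of $Z$, $Z+a_1$ and $Z+a_2$. Any two vertices of $X$ are joined by a collider path with interior in $D$. As $\mathrm{an}(X)$ is a proper closed subset of $W$, Lemma 9 shows that $X$ is a clique of $H_{\mathrm{an}(X)}$. By Lemma 4, $X$ is complete. By Lemma 6, $X$ is also a clique of $H_W$.

Let $K$ be a minimal separator of $a_1$ and $a_2$. It is contained in $U$, and separates $a_1$ and $a_2$ in $H_W$. Hence $Z\subseteq K$. Split $K\setminus Z$ into disjoint sets $Y_1\subseteq\mathrm{an}(\{a_1\})$ and $Y_2\subseteq\mathrm{an}(\{a_2\})$.

Let $c_i$ be a maximal element of $D$ with $v_i\le c_i$. Since $v_i\not\preceq a_i$, we have $c_i\not\preceq a_i$. By Lemma 7, $c_i$ opens a superset of $Y_i+a_i$.

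Finally, let $U_i=\mathrm{an}(Z\cup Y_i)=\mathrm{an}(D\cup Y_i)\subseteq U$. The vertex $c_i$ is maximal in $U_i\setminus R$, because it is maximal in $D$ and is not below $a_i$. A collider path in $U_i$ that starts at $c_i$ therefore has its interior in $D$ and ends in $Z$. By Lemma 9, $\mathrm{mb}_{U_i}(c_i)=Z-c_i$. Repeated use of (A1) gives $\mathrm{mb}_{Z\cup Y_i}(c_i)=Z-c_i$. This contradicts (A7). ∎

### 3.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Necessity was proved in Section 3.1. For sufficiency, let $\Gamma$ be the mixed graph of the order of Lemma 8. Consider the admissible orders that are contained in this order and keep $u<v$ for each arc $u\to v$ of $\Gamma$ with $u\notin R$. They all define the same graph $\Gamma$. By Lemma 10, they have no defective pair, since the sets $\mathrm{an}(X)$ can only shrink. From now on, $\le$ is an inclusion-minimal such order. By Lemma 9,
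$$H_W=L_W\quad\text{for every closed set }W.\tag{4}$$

We first show that $\le$ is generated by the arcs of $\Gamma$. Otherwise, there are $z<v$, not adjacent in $\Gamma$, with no $y$ such that $z<y<v$. Removing the relation $z<v$ leaves a partial order, which is not admissible by minimality. So $z$ is between $v$ and some vertex $b$ with $z\notin\mathrm{an}(\{b\})$. In $W=\mathrm{an}(\{v,b\})$, the only vertex above $z$ is then $v$, which is not adjacent to $z$ in $\Gamma$. By (2) and (4), $z$ is simplicial in $H_W$. But by Corollary 5, it is interior to an induced path of $H_W$, a contradiction.

We now define $(G,E)$. Keep the arcs of $\Gamma$. Replace each bidirected edge by a hidden common parent of its ends. Replace each undirected edge by a common child of its ends, and give each vertex of $R$ one more child. These new children form $E$. The graph $G$ is acyclic, and the previous paragraph gives
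$$\mathrm{asc}(X\cup E)\cap V=\mathrm{an}(X)\quad\text{for all }X\subseteq V.\tag{5}$$
In parts 2 and 3, $E$ is empty. In part 3, (A8) and Lemma 8 exclude bidirected edges, so $G$ has vertex set $V$.

Let $(H'_C)$ be the system realized by $(G,E)$, and let $W$ be closed. A component of $G_W$ is either a single vertex of $E$, or a component $D$ of the bidirected part of $\Gamma$ on $W$ together with its hidden parents. By Lemma 3, $H'_W$ consists of the undirected edges of $\Gamma$ and, for each such $D$, a clique on $D$ and its parents in $\Gamma$. This is the graph $L_W$. Hence $H'_W=H_W$ by (4).

Finally, let $X=K+a+b$ and $W=\mathrm{an}(X)$. In neither system does a vertex of $W$ open a superset of $X$. This follows from admissibility for $(H_C)$, and from (5) and Lemma 3 for $(H'_C)$. By Lemma 4, in both systems, $a\perp b\mid K$ holds if and only if $K$ separates $a$ and $b$ in $H_W=H'_W$. The two systems are equal. ∎

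*Proof of Corollary 2.* We count the graphs $H_C$ needed to witness a violation of an axiom. That $K$ is a minimal separator of $a$ and $b$ is read on one graph. That $w$ opens $(u,v,X)$ is read on two. That $w\not\preceq x$ is witnessed by at most three, namely $H_X$, $H_{X+w}$ and $H_{X+x}$. This gives the following bounds.

| Axiom | (A1)–(A3) | (A4) | (A5) | (A6), (A6′) | (A7) |
|---|---|---|---|---|---|
| Graphs | $3$ | $1+3+3$ | $1+3+1+3+3$ | $4+2$ | $1+3+2+4$ |

If the system is not realizable, Theorem 1 gives a violation witnessed by at most eleven graphs. Any system that shares these graphs violates the same axiom, and is not realizable either. The argument is the same for $E=\emptyset$. ∎

## 4 Limits of finite axiomatizations

We now return to the language used by Pearl.

**Definition 3.** A *rule* is a finite disjunction of statements $A\perp B\mid K$ and of negations of such statements. Here $A$, $B$ and $K$ are disjoint unions of variables. The variables range over pairwise disjoint sets of vertices, and some may be restricted to single vertices. The *length* of a rule is its number of statements.

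A rule is *valid* if it holds for d-separation in every acyclic directed graph. A set of valid rules is *complete* if every relation $\perp$ on a finite set that satisfies them satisfies all the valid rules.

A violation of (A1)–(A5), (A6′) or (A7) is a finite conjunction of statements and negations, so its negation is a valid rule. By Theorem 1, these rules and the semi-graphoid rules form a complete set. Their length grows with the size of the sets involved. The next theorem shows that this cannot be avoided.

**Theorem 11.** *For every $r\ge1$, the set of valid rules of length at most $r$ is not complete. In particular, d-separation has no finite complete set of rules.*

*Proof.* Let $V=M\cup\{a,b,c,d\}$, with $|M|=4^r+1$. Let $I$ be the relation on $V$ whose only statements with both sides non-empty are, up to symmetry,
$$a\perp b\mid M\qquad\text{and}\qquad c\perp d\mid\{a,b\}.\tag{6}$$
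In $I$, the set $M$ is a minimal separator of $a$ and $b$, and each of its vertices opens $\{a,b,c,d\}$. So (A4) fails, and $I$ is not the restriction to $V$ of a d-separation relation. The rule that has one single-vertex variable per element of $V$, and negates the full description of $I$, is therefore valid. It fails in $I$.

It remains to show that $I$ satisfies every valid rule of length at most $r$. It suffices to find, for any $r$ triples $(A,B,K)$ of disjoint subsets of $V$, a graph that agrees with $I$ on them.

In each triple, a vertex is in $A$, in $B$, in $K$, or in none of them. Hence two vertices $z,z'\in M$ are in the same position in all the triples. Let $M_0=M-z-z'$, and write $u\leftrightarrow v$ for a hidden common parent of $u$ and $v$. Let $G$ have the following edges:

- arcs from $z$ to $a$, $b$, $c$ and every vertex of $M-z$;
- arcs from each of $a$ and $b$ to each of $c$ and $d$;
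- an arc between any two vertices of $M-z$, following a total order in which $z'$ is last;
- $a\leftrightarrow m$ for all $m\in M_0$, and $b\leftrightarrow z'$;
- $c\leftrightarrow m$ and $d\leftrightarrow m$ for all $m\in M-z$.

This graph is acyclic. Both statements (6) hold in it by Lemma 3. Indeed, for $C=M+a+b$, the vertices $a$ and $b$ have no child in $\mathrm{asc}(C)$, and their components in $G_C$ meet $V$ in the disjoint sets $M_0+a$ and $\{b,z'\}$. For $C=\{a,b,c,d\}$, the vertices $c$ and $d$ have no child in $\mathrm{asc}(C)$, and the component of $d$ contains no other vertex of $V$.

Conversely, suppose that one of the $r$ triples, with $A$ and $B$ non-empty, is a d-separation of $G$. Every vertex of $V-z-z'$ is joined to $z$ or $z'$ by an arc or a hidden common parent. So $z$ and $z'$ are outside $A\cup B$, and they are both in $K$ or both outside $K$. The only pairs of $V-z-z'$ that are not joined in this way are the following.

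- The pairs $\{m,b\}$ with $m\in M_0$. One of the trails $m\leftarrow z\to b$ and $m\to z'\leftrightarrow b$ is active, so such a pair is not d-separated by $K$.
- The pair $\{a,b\}$. Blocking $a\leftarrow z\to b$ requires $z,z'\in K$. Blocking the trails $a\leftrightarrow m\to z'\leftrightarrow b$ then requires $M_0\subseteq K$. The common children $c$ and $d$ must be outside $K$. So $K=M$.
- The pair $\{c,d\}$. The common parents $a$ and $b$ must be in $K$. The trails $c\leftrightarrow m\leftrightarrow d$ exclude $M-z$ from $K$, and hence also $z$. So $K=\{a,b\}$.

These two values of $K$ differ. Hence $A$ and $B$ are single vertices, and the triple is one of (6). The graph $G$ agrees with $I$ on the $r$ triples. ∎

The hypothesis of (A8) ranges over all conditioning sets. We finally show that part 3 of Theorem 1 needs such an axiom.

**Proposition 12.** *For every $r\ge1$, there is a system of blankets on a finite set $V$ that no graph with vertex set $V$ realizes, although any $r$ of its graphs $H_C$ are those of some graph with vertex set $V$.*

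*Proof.* Let $V=S\cup\{w,u,v,w'\}$, where $S$ is totally ordered and $|S|=2^r+1$. Let $G$ have the arcs $w\to u\leftarrow h\to v\leftarrow w'$, with $h$ hidden. Give each $s\in S$ the parents $w,u,v,w'$ and all the earlier vertices of $S$. Consider the system realized by $G$.

The vertices $u$ and $v$ are not separable. Moreover, $u$ opens $\{w,v\}$ and $v$ opens $\{w',u\}$. So (A8) fails, and no graph with vertex set $V$ realizes the system.

Given $r$ subsets of $V$, choose distinct $z,z'\in S$ that belong to exactly the same ones. Delete $z$ from $G$, rename $h$ as $z$, and add arcs from this vertex to $S-z$. We obtain a graph $G'$ with vertex set $V$. Let $C$ be one of the $r$ sets. If $C$ avoids $S$, then $\mathrm{asc}(C)$ induces the same graph in $G$ and $G'$, up to the renaming. If $C$ meets $S$, it meets $S-z$. Then, in each of $G$ and $G'$, some vertex of $C$ is a child of all the others, and $H_C$ is complete. ∎
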